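# Contrastive Twins: What an Unlabeled Pool Identifies When No Labeled Unit Has Both Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal causal inference relies on units for which two proxies of the confounder are recorded together with the treatment. Contrastive Proxy Forests add an unlabeled pool of paired records, but use it only for compression. We ask what the pool identifies when every labeled unit has just one record. For complete, conditionally independent records, the pool is worth exactly a *twin study*. It identifies the joint law of the treatments and outcomes of two units that share the unmeasured confounder, and in general nothing more. This gives the overlap-weighted effect and the hazard ratio conditional on the confounder. No other weighted average effect is identified. We then classify every way of distributing records and labels over datasets. Only three regimes occur, and they are decided by odd walks and triples in the linkage graph. The classification covers all discrete confounders and a class of continuous ones, with no bridge assumption. For a confounder with a fixed number $K\ge3$ of states, cohorts of size $n$, a pool of size $m$ and a small canonical correlation $\sigma$, the minimax risk is of order $\min\{1,\,1/(n\sigma^2)+1/(m\sigma^4)\}$.

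## 1 Introduction

Two proxies of an unmeasured confounder can identify a treatment effect (Miao et al., 2018). Hong, Gao and Liu (2026) obtain such proxies from records like clinical notes and electrocardiograms (ECGs). Their Contrastive Proxy Forests (CPF) compute the canonical directions of the two modalities on an unlabeled pool. The compressed records of a second, labeled sample then go to a proximal estimator.

Every unit of that second sample needs both records, the treatment and the outcome. The sample would therefore identify the effect without the pool. Yet it is the hardest dataset to assemble. A registry may hold notes and outcomes, a cardiology cohort ECGs and outcomes, and a pretraining corpus note–ECG pairs without follow-up. Can the pool replace the missing link?

Our answer rests on a second use of canonical analysis. Take a patient who has a note and a different patient who has an ECG. Multiply their canonical variates, *divide* by the canonical correlations, and sum. For a discrete confounder, the resulting weight has conditional mean zero unless the two patients are in the same latent state. The pool thus matches patients on a confounder that is never observed.

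**Table 1.** Examples of Theorem 2. Each bracket is a separate dataset, and a label is a treatment with its outcome.

| Datasets | Regime | Overlap effect | Average effect |
|---|---|---|---|
| [notes, label], [ECG, label] | I | ✗ | ✗ |
| [notes, label], [notes, ECG] | I | ✗ | ✗ |
| [notes, label], [ECG, label], [notes, ECG] | II | ✓ | ✗ |
| [ECG, label], [ECG, repeat ECG] | II | ✓ | ✗ |
| [ECG, label], [notes, ECG], [notes, labs], [labs, ECG] | II | ✓ | ✗ |
| [ECG, label], [notes, ECG, labs] | III | ✓ | ✓ |
| [notes, ECG, label], as in CPF | III | ✓ | ✓ |

The paper has three main results.

- **From a pool to twins.** A pool and two single-modality cohorts identify the law of a twin pair in closed form. If the pool holds repeat recordings of one modality, one cohort is enough.
- **A classification of linkage patterns.** Every pattern falls in one of three regimes, and we determine what each identifies. In the twin regime, overlap weights are the only weights whose average effect is identified.
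- **The size of the pool.** The matching estimator attains the minimax rate. The pool must be larger than the cohorts by a factor of order $\sigma^{-2}$ before it stops limiting worst-case accuracy.

## 2 Related work

**Proximal inference.** Bridge methods observe both proxies with the treatment (Miao et al., 2018; Hong et al., 2026), as do their survival versions (Ying et al., 2022; K. Li et al., 2024). One proxy suffices if its error mechanism is known (Kuroki and Pearl, 2014; Vollmer et al., 2026). In our twin regime that mechanism is neither known nor identified. Proximal data fusion for long-term effects uses an experimental sample (Ghassami et al., 2022; Hung and Chen, 2026), which we do not have.

**Latent structure.** Three jointly observed views recover a latent model (Kruskal, 1977; Hu and Schennach, 2008; Allman et al., 2009). Deaner (2023), Mazaheri et al. (2024) and Guo et al. (2026) develop the consequences for causal and other functionals. Identification in Regime III is a version of this principle. What we add is its necessity, and the exact description of what remains without it. Odd cycles govern the Gaussian one-factor model (Stanghellini, 1997; Vicard, 2000), and our counterexamples adapt factor rotation (Anderson and Rubin, 1956). Formula (2) below is a nonparametric form of Spearman's (1904) correction for attenuation. Its first case uses the standard bridge argument. Inverting a cross-moment matrix to cancel unknown channels is familiar from spectral learning (Hsu et al., 2012).

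**Twins and overlap weights.** Once twins are available, the formulas of Corollary 1 are classical. Within-group comparisons give variance-weighted effects and leave the average effect only bounded (Angrist, 1998; Chernozhukov et al., 2013). Matched pairs identify a hazard ratio (Holt and Prentice, 1974). Polynomial approximation of the inverse propensity gives bounds (Lee and Weidner, 2021). Overlap weights are usually justified by precision and balance (F. Li et al., 2018), whereas here identification forces them. To our knowledge, the equivalence between a pool and a twin study, the classification and the rate are new.

## 3 Problem setup

All laws are conditional on covariates $X=x$, which we suppress, and all spaces are standard Borel. A unit has a latent confounder $L$, records $M_1,\dots,M_q$ and a *label* $O=(A,Y)$ with binary treatment $A$. For censored survival, $O=(A,\tilde T,\Delta)$. We assume consistency, ignorability given $L$, and $0<\pi<1$ for $\pi=P(A=1\mid L)$. Write $\tau=E[Y(1)-Y(0)\mid L]$. The *average effect* is $E\tau$, and the *overlap effect* is
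$$\tau_{\rm ov}=\frac{E[\pi(1-\pi)\tau]}{E[\pi(1-\pi)]}.$$
They coincide when $L$ does not modify the effect.

**Assumptions.** Let $H=L^2(L)$ and $S_iu=E[u(L)\mid M_i]$, so that $S_i^*h=E[h(M_i)\mid L]$.

- **(I)** The records and the label are mutually independent given $L$. Their conditional laws and the law of $L$ are the same in every dataset.
- **(C)** Every modality is complete, meaning that $S_i$ is injective.
- **(R)** Either $L$ is *discrete*, with an unknown finite number of states, or the modalities are *aligned*, meaning that the operators $S_i^*S_i$ are compact and commute.

Repeat recordings of one modality are aligned whenever its operator is compact. So are the modalities of a Gaussian one-factor model with arbitrary nonsingular style covariances, because the Hermite polynomials diagonalize every $S_i^*S_i$. Alignment places no restriction on the treatment or the outcome.

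Condition (I) strengthens the proximal condition (P) of Hong et al. by excluding direct effects of the records on the label. Their linear proximal model and their synthetic benchmark satisfy it.

**The response law and the twin law.** The *profile* of a unit is the random measure $\Theta=P(O\in\cdot\mid L)$. Its distribution is the *response law*, which determines $E\tau$ and $\tau_{\rm ov}$. For bounded $\phi$, put $u_\phi=E[\phi(O)\mid L]$. The response law has *finite rank* if the $u_\phi$ span a finite-dimensional space. This holds for every discrete confounder and for every finite-valued label.

*Twins* are two labels $O_1,O_2$ drawn independently given one $L$. Their law, the *twin law*, satisfies
$$E[\phi(O_1)\psi(O_2)]=\langle u_\phi,u_\psi\rangle .$$
No dataset contains twins.

**Linkage patterns.** A *dataset* reveals the joint law of a list of records, with or without the label. A modality listed twice stands for two conditionally independent recordings. A *pattern* is a finite collection of datasets.

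The *linkage graph* has the modalities as vertices. It joins two of them if they share a dataset, and it has a loop for a repeat recording. A modality is *labeled* if it shares a dataset with $O$, and we assume that at least one is. A connected component is *relevant* if it contains a labeled modality. A dataset is relevant if its records lie in such a component.

A quantity is *identified* if it agrees in any two models that satisfy (I), (C) and (R) and give every dataset the same law. The response laws of two such models are *indistinguishable*.

## 4 Method: Contrastive twin matching

Consider a pool of pairs $(M_z,M_w)$, a cohort with $(M_z,O)$ and another with $(M_w,O)$. Suppose that $L$ has $K$ states with probabilities $p_l$. Let $\tilde Z,\tilde W\in\mathbb R^K$ be features of the two records such that $C=E[\tilde Z\tilde W^\top]$ is invertible. A constant together with $K-1$ canonical variates is one choice. If $\tilde Z$ and $\tilde W'$ come from independent units, then
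$$E\big[\tilde W'^\top C^{-1}\tilde Z\mid L=l,\ L'=l'\big]=\frac{1\{l=l'\}}{p_l}.\tag{1}$$
Weighting pairs of strangers in this way reproduces any twin mean $\vartheta=E[\chi(O_1,O_2)]$.

**Algorithm 1. Contrastive twin matching**

1. **Input:** fixed feature maps, for example from CPF on a separate part of the pool; $m$ pool units; two cohorts of size $n$; a function $\chi$ with $|\chi|\le1$.
2. **Stage 1 (pool).** Compute the sample mean $\hat C$ of $\tilde Z\tilde W^\top$.
3. **Stage 2 (cohorts).** With $i$ indexing the first cohort and $j$ the second, compute
$$\hat\vartheta=\frac1{n^2}\sum_{i,j}\big(\tilde W_j^\top\hat C^{-1}\tilde Z_i\big)\,\chi(O_i^z,O_j^w).$$
4. **Output:** $\hat\vartheta$ clipped to $[-1,1]$, or $0$ if $\hat C$ is singular.

## 5 Theory

Theorem 1 extends (1) to continuous confounders. Theorem 2 shows that it exhausts what the design identifies and treats all other patterns. Theorem 3 gives the statistical cost. Appendix A contains the proofs.

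### 5.1 The pool identifies the twin law

The pool reveals the cross-modal operator $\mathcal Tg=E[g(M_w)\mid M_z]$. When it is compact, let $(f_j,g_j,\sigma_j)$ be its singular system with $\sigma_j>0$, including the constant pair. These are the nonlinear canonical functions and correlations that CPF approximates.

**Theorem 1 (Twins from a pool).** *Assume (I) and (C), and let $\mathcal T$ be compact. For bounded $\phi$ and $\psi$,*
$$E[\phi(O_1)\psi(O_2)]=\sum_j\frac{E[\phi(O)f_j(M_z)]\;E[\psi(O)g_j(M_w)]}{\sigma_j}\tag{2}$$
*in each of the following cases.*

*(a) The observable sum $\sum_j\sigma_j^{-2}E[\phi(O)f_j(M_z)]^2$ is finite. This is automatic for a discrete confounder.*

*(b) The modalities are aligned, and terms with equal $\sigma_j$ are added first.*

Each expectation on the right uses one cohort. For repeat recordings $f_j=g_j$, so one cohort supplies both. Case (b) needs no bridge function. It covers, for instance, a logistic propensity in the Gaussian one-factor model.

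**Corollary 1 (Effects from unlinked records).** *Assume (I), (C) and (R). The following are identified from the pool and the two cohorts.*

*(a) For $Y\in[0,1]$, the overlap effect is*
$$\tau_{\rm ov}=\frac{E[(A_1-A_2)(Y_1-Y_2)]}{E[(A_1-A_2)^2]}=\frac{E[AY]-\sum_j\sigma_j^{-1}E[Yf_j]\,E[Ag_j]}{E[A]-\sum_j\sigma_j^{-1}E[Af_j]\,E[Ag_j]}.$$
*This remains true when $M_w$ affects the outcome, provided that $M_z\perp(A,Y)\mid L$ and $M_w\perp(A,M_z)\mid L$.*

*(b) Let the event time have hazard $e^{\beta A}\lambda(t,L)$ for an arbitrary $\lambda$, and let censoring be independent of it given $(A,L)$. If the denominator is positive,*
$$e^\beta=\frac{P(A_1=1,\ A_2=0,\ \Delta_1=1,\ \tilde T_1\le\tilde T_2)}{P(A_1=1,\ A_2=0,\ \Delta_2=1,\ \tilde T_2\le\tilde T_1)}.$$

*(c) For $Y\in[0,1]$, the average effect lies in $[\ell_1-\ell_0-d_0,\ \ell_1-\ell_0+d_1]$, where*
$$t_a=\frac{P(A=a)}{P(A_1=A_2=a)},\quad \ell_a=E\big[Y_11\{A_1=a\}\big(2t_a-t_a^21\{A_2=a\}\big)\big],\quad d_a=\frac{\operatorname{Cov}(A_1,A_2)}{P(A_1=A_2=a)}.$$

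In (b), censoring may depend on the unmeasured confounder in any way. The interval in (c) needs no sensitivity parameter. Since $\operatorname{Cov}(A_1,A_2)=\operatorname{Var}\pi$, its width is second order in the variation of the propensity, while the bias of the unadjusted comparison is first order.

### 5.2 Every linkage pattern falls in one of three regimes

**Theorem 2 (Classification).** *Under (I), (C) and (R), a pattern identifies the following object.*

- ***Regime III.*** *If some relevant dataset has at least three entries, with the label counted as one, it identifies the response law.*
- ***Regime II.*** *Otherwise, if a walk of odd length joins two labeled modalities, possibly equal, it identifies the twin law.*
- ***Regime I.*** *Otherwise, it identifies the law of $O$ and the space $\mathcal N=\{\phi:u_\phi=0\}$.*

*Conversely, two response laws of finite rank that share this object are indistinguishable. Hence, for discrete confounders or finite-valued labels, a functional of the response law is identified if and only if it is a function of this object.*

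There is no intermediate level. For example, no pattern identifies the law of triplets without identifying the whole response law. Adding further pairwise pools, however many, never leads beyond twins.

**Corollary 2 (Overlap weights are forced).** *Let $Y$ be binary, and consider profiles with four positive cells. Let $\omega\ge0$ be any function of the profile such that $\tau$ is not constant on $\{\omega>0\}$. Put $\tau_\omega=E[\omega(\Theta)\tau]/E[\omega(\Theta)]$ wherever this is defined.*

*(a) In Regime II, $\tau_\omega$ is identified if and only if $\omega$ is a constant multiple of $\pi(1-\pi)$.*

*(b) In Regime I, a treatment that helps in every latent state can be indistinguishable from one that harms in every latent state.*

Part (a) excludes the average effect, the effect on the treated and propensity-trimmed effects, and it assumes no regularity of $\omega$. Thus the average effect is identified exactly in Regime III, and the overlap effect exactly in Regimes II and III.

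The converse in Theorem 2 constructs its own channels. The next result shows that the failure is not confined to special or weak proxies.

**Proposition 1 (Non-identification is typical).** *Fix a pattern in Regime II, a law of $L$ on $K\ge3$ states, and any complete finite-valued records with strictly positive conditional probabilities. Let $Y$ be binary. For Lebesgue-almost every table $P(O\mid L)$, the average effects compatible with the data include an open interval around the true one.*

### 5.3 How much unlabeled data

Fix $K\ge3$, $B\ge\sqrt K$ and $0<\eta\le1/5$. Let $\mathcal P_\sigma$ be the class of models without covariates that satisfy (I) and the following conditions.

- $L$ has $K$ states, $Y\in[0,1]$ and $E[\pi(1-\pi)]\ge\eta$.
- The given features $\tilde Z,\tilde W\in\mathbb R^K$ have identity second moments and norms at most $B$.
- Their canonical correlations, the singular values of $C$, are all at least $\sigma$.

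The pool and the two cohorts are independent i.i.d. samples.

**Theorem 3 (Minimax rate).** *For $0<\sigma\le1/(512K^2)$ and $n,m\ge1$,*
$$\inf_{\hat\tau}\sup_{\mathcal P_\sigma}E(\hat\tau-\tau_{\rm ov})^2\asymp\min\Big\{1,\ \frac1{n\sigma^2}+\frac1{m\sigma^4}\Big\},$$
*with constants depending only on $(K,B,\eta)$. Algorithm 1 attains this bound for every twin mean with $|\chi|\le1$. A clipped ratio of two of its outputs attains it for $\tau_{\rm ov}$.*

The fourth power arises when each modality is weak in a direction of the confounder where the other is strong. A cohort then measures the confounder through one weak channel, but one entry of $C$ passes through two.

## 6 An exact example

Let $e$ be a standardized binary confounder. Give two binary records and the treatment the same conditional mean $0.5+0.2e$. Set
$$P(A=1,Y=1\mid e)=0.25+0.12e,\qquad P(A=0,Y=1\mid e)=0.25-0.12e.$$
All conditional probabilities are affine in $e$. The laws of the pool and both cohorts therefore depend only on $Ee=0$ and $Ee^2=1$, and they agree in the two models of Table 2.

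**Table 2.** Two indistinguishable models with opposite average effects.

| Model | $e$, with probabilities $0.2,\ 0.8$ | $\pi$ | $\tau$ | Overlap effect | Average effect |
|---|---|---|---|---|---|
| 1 | $2,\ -1/2$ | $0.9,\ 0.4$ | $4/9,\ -1/24$ | $0$ | $+1/18$ |
| 2 | $-2,\ 1/2$ | $0.1,\ 0.6$ | $-4/9,\ 1/24$ | $0$ | $-1/18$ |

Corollary 1(c) gives $[-4/29,\,4/29]$. The no-assumptions interval from the labels alone is $[-1/2,\,1/2]$.

## 7 Discussion

An unlabeled pool can do more than choose features. Its canonical correlations are the attenuation factors needed to match patients across cohorts on the confounder. This makes the methods of sibling studies available without siblings, along with their limits. An investigator who wants the overlap effect or a conditional hazard ratio needs only pairwise links. One who wants the average effect needs a three-way link somewhere, although it may be unlabeled.

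**Limitations.** Condition (I) does not let a record drive the treatment, and it requires a common population given $X$. For a continuous confounder without alignment, we prove identification only under the condition of Theorem 1(a). The negative results concern unrestricted channels, and structure such as anchor values can identify more (Ibrahim and Fu, 2021). The rate covers a known number of states and fixed features. We report no experiments.

## References

- Allman, E., Matias, C. and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Third Berkeley Symposium*.
- Angrist, J. (1998). Estimating the labor market impact of voluntary military service using Social Security data on military applicants. *Econometrica* 66.
- Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.
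- Deaner, B. (2023). Controlling for latent confounding with triple proxies. Preprint.
- Ghassami, A. et al. (2022). Combining experimental and observational data for identification and estimation of long-term causal effects. arXiv:2201.10743.
- Guo, H., Ghassami, A., Shpitser, I. and Ogburn, E. (2026). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.
- Holt, J. and Prentice, R. (1974). Survival analyses in twin studies and matched pair experiments. *Biometrika* 61.
- Hong, K., Gao, Z. and Liu, R. (2026). Contrastive Proxy Forests: completeness-preserving proxy learning from multimodal records. arXiv:2611.32708.
- Hsu, D., Kakade, S. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.* 78.
- Hu, Y. and Schennach, S. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.
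- Hung, T.-C. and Chen, Y.-C. (2026). The proximal surrogate index: long-term treatment effects under unobserved confounding. arXiv:2601.17712.
- Ibrahim, S. and Fu, X. (2021). Recovering joint probability of discrete random variables from pairwise marginals. *IEEE Trans. Signal Process.* 69.
- Kruskal, J. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.* 18.
- Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.
- Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. Preprint.
- Li, F., Morgan, K. and Zaslavsky, A. (2018). Balancing covariates via propensity score weighting. *JASA* 113.
- Li, K., Linderman, G., Shi, X. and Tchetgen Tchetgen, E. (2024). Regression-based proximal causal inference for right-censored time-to-event data. arXiv:2409.08924.
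- Mazaheri, B., Squires, C. and Uhler, C. (2024). Synthetic potential outcomes and causal mixture identifiability. arXiv:2405.19225.
- Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.
- Spearman, C. (1904). The proof and measurement of association between two things. *Am. J. Psychol.* 15.
- Stanghellini, E. (1997). Identification of a single-factor model using graphical Gaussian rules. *Biometrika* 84.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vicard, P. (2000). On the identification of a single-factor model with correlated residuals. *Biometrika* 87.
- Vollmer, S., Pfister, N. and Weichwald, S. (2026). Identifying causal effects using a single proxy variable. arXiv:2604.09135.
- Ying, A., Cui, Y. and Tchetgen Tchetgen, E. (2022). Proximal causal inference for marginal counterfactual survival curves. arXiv:2204.13144.

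## Appendix A Proofs

**Notation.** By (I) and the tower property, an edge $ij$ reveals $\mathcal T_{ij}=S_iS_j^*$, as in Theorem 4 of Hong et al. A labeled modality reveals $S_iu_\phi=E[\phi(O)\mid M_i]$. By (C), every $S_i^*$ has dense range. We write $R^{-*}=(R^*)^{-1}$, and $H^\circ$ for the mean-zero functions in $H$.

### A.1 Theorem 1. Twins from a pool

(a) By (C), $\ker\mathcal T=\ker S_w^*$ and $\ker\mathcal T^*=\ker S_z^*$. Hence $(g_j)$ and $(f_j)$ are orthonormal bases of the closures of the ranges of $S_w$ and $S_z$. The function
$$h=\sum_j\sigma_j^{-1}\langle S_zu_\phi,f_j\rangle\,g_j$$
is square integrable by hypothesis, and $\mathcal Th=S_zu_\phi$. Since $S_z$ is injective, $S_w^*h=u_\phi$. Thus $\langle u_\phi,u_\psi\rangle=\langle h,S_wu_\psi\rangle$, which is the right side of (2).

(b) Commuting compact self-adjoint operators have a common orthonormal eigenbasis $(e_j)$. Write $S_ze_j=\alpha_jf_j$ and $S_we_j=\beta_jg_j$ with $\alpha_j,\beta_j>0$ and orthonormal $(f_j)$, $(g_j)$. This is a singular system of $\mathcal T$ with $\sigma_j=\alpha_j\beta_j$. The $j$-th term of (2) equals $\langle u_\phi,e_j\rangle\langle u_\psi,e_j\rangle$, so Parseval's identity applies.

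Any other singular system differs from this one by a common orthogonal transformation of the $f_j$ and $g_j$ within each group of equal $\sigma_j$. This leaves each group sum unchanged. ∎

### A.2 Corollary 1. Effects from unlinked records

(a) Ignorability gives $\operatorname{Cov}(A,Y\mid L)=\pi(1-\pi)\tau$, and $\operatorname{Var}(A\mid L)=\pi(1-\pi)$. The numerator and denominator of the first ratio are twice the means of these quantities. The means also equal $E[AY]-\langle u_Y,u_A\rangle$ and $E[A]-\langle u_A,u_A\rangle$, and (2) gives the second ratio.

The proof of (2) uses only three facts: $\mathcal T=S_zS_w^*$, $E[\phi(O)\mid M_z]=S_zu_\phi$ and $E[\psi(O)\mid M_w]=S_wu_\psi$. For $\psi=A$, the weaker independences imply all three.

(b) Let $G_a(t)=P(\tilde T\ge t\mid A=a,L)$. Conditionally independent censoring gives
$$P(\tilde T\in dt,\ \Delta=1\mid A=a,L)=G_a(t)e^{\beta a}\lambda(t,L)\,dt.$$
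The denominator is therefore $E[\pi(1-\pi)\int G_0G_1\lambda\,dt]$, and the numerator is $e^\beta$ times this.

(c) Let $\pi_a=P(A=a\mid L)$ and $\mu_a=E[Y(a)\mid L]$. Then $\ell_a=E[\mu_a(2t_a\pi_a-t_a^2\pi_a^2)]$, so
$$E\mu_a-\ell_a=E[\mu_a(1-t_a\pi_a)^2].$$
This lies between $0$ and $E(1-t_a\pi_a)^2=\operatorname{Var}\pi/E\pi_a^2=d_a$. ∎

### A.3 Theorem 2. Classification

We first compare two models that satisfy (I), (C) and (R) and agree on every dataset. Primes denote the second model.

**Lemma A.1 (Transport).** *Fix a component with at least one edge. There are orthogonal decompositions $H=\bigoplus_\nu H_\nu$ and $H'=\bigoplus_\nu H'_\nu$ into finite-dimensional blocks, and for each vertex $i$ linear bijections $R_i:H_\nu\to H'_\nu$, with the following properties.*

*(a) If $S_iu=S_i'u'$, then the block components satisfy $u'_\nu=R_iu_\nu$ for every $\nu$.*

*(b) If $ij$ is an edge and $u\in H_\nu$, then some $h$ has $S_j^*h=u$ and $S_j'^*h=R_iu$.*

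*(c) If $ij$ is an edge, then $R_j=R_i^{-*}$ on every block.*

*Proof.* We construct blocks that are invariant under every $S_i^*S_i$ of the component, and whose images $S_iH_\nu$ are determined by the data. On an edge, $\mathcal T_{ij}$ has rank $\dim H$. Hence either both latent spaces are finite-dimensional or both models are aligned.

*Discrete case.* Take a single block. Its image $S_iH$ is the range of $\mathcal T_{ij}$ for any neighbor $j$.

*Aligned case.* Write $S_i=V_iD_i$, where $D_i=(S_i^*S_i)^{1/2}$ and $V_i$ is an isometry. The $D_i$ commute, so $D_iD_j$ is positive and injective. Thus
$$\mathcal T_{ij}=(V_iV_j^*)(V_jD_iD_jV_j^*)$$
is the polar decomposition, and the data determine $V_iV_j^*$ on every edge. Products along walks determine it for every pair of vertices in the component. For every edge $kl$, the data therefore determine
$$V_iD_kD_lV_i^*=(V_iV_k^*)\,\mathcal T_{kl}\,(V_lV_i^*).\tag{3}$$

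Let the $H_\nu$ be the joint eigenspaces of the operators $D_kD_l$ over all edges $kl$, indexed by the list $\nu$ of positive eigenvalues. They are finite-dimensional and invariant under each $D_i$, and their orthogonal sum is $H$. The image $S_iH_\nu=V_iH_\nu$ is the joint eigenspace of the operators (3) with eigenvalues $\nu$, so the data determine it.

*The maps.* In both cases $S_iH_\nu=S'_iH'_\nu$. Define $R_i$ on $H_\nu$ by $S'_iR_i=S_i$. Invariance under $S_i^*S_i$ makes the spaces $S_iH_\nu$ mutually orthogonal, and projecting onto them proves (a).

For (b), $S_j^*S_j$ maps $H_\nu$ onto itself, so $u=S_j^*h$ for some $h$. Then
$$S_i'S_j'^*h=\mathcal T_{ij}h=S_iu=S'_iR_iu,$$
and $S_i'$ is injective.

For (c), take such $u$ and $h$ and any $v\in H_\nu$. Then
$$\langle R_iu,R_jv\rangle=\langle h,S'_jR_jv\rangle=\langle h,S_jv\rangle=\langle u,v\rangle.\qquad∎$$

**Identification in Regime I.** For a labeled modality $i$, (C) gives $\mathcal N=\{\phi:E[\phi(O)\mid M_i]=0\}$. The law of $O$ is observed.

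**Identification in Regime II.** Let an odd walk join the labeled modalities $i$ and $j$. Applying Lemma A.1(c) along it gives $R_j=R_i^{-*}$. By Lemma A.1(a),
$$\langle u'_\phi,u'_\psi\rangle=\sum_\nu\langle R_iu_{\phi,\nu},R_ju_{\psi,\nu}\rangle=\sum_\nu\langle u_{\phi,\nu},u_{\psi,\nu}\rangle=\langle u_\phi,u_\psi\rangle .$$
The twin laws therefore agree.

**Identification in Regime III.** Some relevant dataset contains two records $M_i,M_j$ and a third entry $Q$. For bounded $f$, let $\mathsf U^f$ be multiplication by $u_f=E[f(Q)\mid L]$. The data determine
$$S_i\mathsf U^fS_j^*h=E[f(Q)h(M_j)\mid M_i].$$

*A unitary map.* Write $R_\nu$ for $R_i$ on $H_\nu$, and $\mathsf U_{\nu\mu}:H_\mu\to H_\nu$ for the blocks of $\mathsf U^f$. Parts (b) and (a) of the lemma give
$$\mathsf U'_{\nu\mu}R_\mu=R_\nu\mathsf U_{\nu\mu}.\tag{4}$$
Both multiplication operators are self-adjoint. Exchanging the indices and taking adjoints gives $R_\nu^*\mathsf U'_{\nu\mu}=\mathsf U_{\nu\mu}R_\mu^*$. Hence
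$$R_\nu^*R_\nu\mathsf U_{\nu\mu}=\mathsf U_{\nu\mu}R_\mu^*R_\mu .$$
Applying a polynomial that equals the square root on both spectra gives $|R_\nu|\mathsf U_{\nu\mu}=\mathsf U_{\nu\mu}|R_\mu|$.

Write $R_\nu=J_\nu|R_\nu|$ and $J=\bigoplus_\nu J_\nu$. The map $J:H\to H'$ is unitary and does not depend on $f$. Cancelling $|R_\mu|$ in (4) gives
$$J(u_fv)=u'_f\,Jv\qquad\text{for all }v\in H.\tag{5}$$
Lemma A.1(a), applied to the constant function, gives $R_i1_\nu=R_j1_\nu=1'_\nu$. Part (c) then gives $R_\nu^*R_\nu1_\nu=1_\nu$, so $J1=1$.

*If $Q$ is the label,* iterating (5) gives $E[u_{\phi_1}\cdots u_{\phi_r}]=E[u'_{\phi_1}\cdots u'_{\phi_r}]$ for every $r$. Moments determine the joint law of bounded variables, so the response laws agree.

*If $Q$ is a record $M_k$,* (5) with $v=1$ gives $JS_k^*=S_k'^*$, that is, $S_k=S'_kJ$. For a neighbor $l$ of $k$,
$$S'_kS_l'^*=S_kS_l^*=S'_kJS_l^*,$$
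so $S_l=S'_lJ$ by (C). This identity spreads through the component. At a labeled modality it gives $Ju_\phi=u'_\phi$.

Now (5) with $v=u_\phi$ reads $J(u_\phi u_f)=u'_\phi\,Ju_f$. The $u_f$ are dense in $H$, so $J(u_\phi v)=u'_\phi Jv$ for all $v$. The argument for the label then applies.

**The converse.** There is nothing to prove in Regime III. In the other regimes, take two distinct response laws of finite rank that share the stated object. Draw $\Theta$ and $\Theta'$ independently from them, and use $L=(\Theta,\Theta')$ as the confounder in both models. It is discrete if both laws have finite support.

The label has conditional law $\Theta$ in the first model and $\Theta'$ in the second. Each is realized by potential outcomes drawn independently of $A$ given $L$.

*A linear map.* Let $F\subset H^\circ$ be the span of the centered functions $u_\phi$ and $u'_\phi$. It is finite-dimensional, say of dimension $d$, and consists of bounded functions. The two laws have the same $\mathcal N$ and the same law of $O$. In Regime II this follows from equality of the twin laws.

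Therefore $u_\phi\mapsto u'_\phi$ is well defined and injective, fixes constants and preserves means. Extend its action on centered functions to an invertible map $G$ of $F$, and let $G$ be the identity on $F^\perp$. In Regime II the original map is an isometry, and we choose $G$ orthogonal.

*The records.* By Gram–Schmidt, choose an orthonormal basis $(e_r)$ of $H^\circ$ consisting of bounded functions, with $e_1,\dots,e_d$ spanning $F$. For $T\in\{I,G,G^{-*}\}$, define a record with values $(r,s)$, $s=\pm1$, by
$$\kappa_T(r,s\mid\cdot)=\tfrac12q_r\,(1+s\,\epsilon_r\,Te_r).$$
Here $q_r>0$ and $\sum_r q_r=1$. The $\epsilon_r\in(0,1]$ are small enough for all three kernels to be nonnegative. Both sequences are constant for $r\le d$. For this record,
$$S^*S=1\otimes1+\sum_rq_r\epsilon_r^2\,Te_r\otimes Te_r .$$
The three operators are compact and injective. They agree on $F^\perp$, and on $F$ they are multiples of $I$, $GG^*$ and $(GG^*)^{-1}$. They therefore commute, so (C) and (R) hold for any assignment of these channels to the modalities.

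*The assignment.* In the first model every modality has channel $\kappa_I$. In the second model, components that are not relevant keep $\kappa_I$, so their datasets are unchanged. The relevant components are treated as follows.

- In Regime II, every modality receives $\kappa_G=\kappa_{G^{-*}}$.
- In Regime I, each relevant component is bipartite with its labeled modalities on one side, since otherwise an odd walk would join two of them. That side receives $\kappa_{G^{-*}}$ and the other receives $\kappa_G$.

A relevant dataset has at most two entries, so each of its probabilities is an inner product of two conditional probabilities. In the second model, one factor is transformed by $G$ and the other by $G^{-*}$. The inner product is unchanged. ∎

### A.4 Corollary 2. Overlap weights are forced

(a) Sufficiency follows from Theorem 2 and the first ratio in Corollary 1(a). For necessity, write $\theta_{ay}$ for the cells of a profile and use the coordinates $(\pi,\theta_{11},\theta_{01})$. Two response laws have the same twin law exactly when they give the same integral to every polynomial of degree at most two.

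Let $\rho,\rho'$ be finitely supported laws with the same twin law. Put $D=\int\omega\,d\rho$ and $N=\int\omega\tau\,d\rho$, and define $D',N'$ likewise. We claim that $D=D'$ and $N=N'$.

Mixing both laws with a common point mass preserves equality of the twin laws and rescales $D-D'$ and $N-N'$. We may thus assume $D,D'>0$. By Theorem 2, $N/D=N'/D'=:\tau_0$. Choose $\theta$ with $\omega(\theta)>0$ and $\tau(\theta)\ne\tau_0$, and mix both laws equally with the point mass at $\theta$. Theorem 2 now gives
$$\frac{\omega(\theta)(\tau(\theta)-\tau_0)}{D+\omega(\theta)}=\frac{\omega(\theta)(\tau(\theta)-\tau_0)}{D'+\omega(\theta)}.$$
Hence $D=D'$, and then $N=N'$.

Every finitely supported signed measure that annihilates the polynomials of degree at most two is a multiple of such a difference $\rho-\rho'$. It therefore annihilates $\omega$ and $\omega\tau$. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Thus $\omega$ and $\omega\tau$ are polynomials of degree at most two. Finally,
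$$\tau=\frac{\theta_{11}(1-\pi)-\theta_{01}\pi}{\pi(1-\pi)},$$
and neither $\pi$ nor $1-\pi$ divides the numerator. So $\pi(1-\pi)$ divides $\omega$, and the quotient is constant.

(b) Take
$$(\theta_{11},\theta_{10},\theta_{01},\theta_{00})=(0.26+r,\ 0.24,\ 0.24,\ 0.26-r),$$
where $r=\pm r_0$ with equal probabilities. Neither the law of $O$ nor $\mathcal N$ depends on $r_0\in(0,0.26)$. Here $\pi(1-\pi)\tau=0.01-r_0^2$, which is positive for $r_0=0.05$ and negative for $r_0=0.2$. Apply Theorem 2. ∎

### A.5 Proposition 1. Non-identification is typical

Let $e$ be the standardized indicator of a state with probability below $1/2$, so that $Ee^3\ne0$. Let $G_t$ be the rotation by angle $t$ in a plane of $H^\circ$ containing $e$, extended by the identity.

Apply $G_t$ to the conditional probabilities of the label and of every record in a relevant component. For small $t$ they remain positive and sum to one, and completeness is preserved. All inner products are unchanged, so the datasets keep their laws.

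The derivative of the average effect at $t=0$ is a rational function of the table. It suffices to show that this function is not identically zero. For a small $\epsilon>0$ and $v=G_se$, consider the table
$$(\theta_{11},\theta_{10},\theta_{01},\theta_{00})=\big(\tfrac14,\ \tfrac14+\epsilon v,\ \tfrac14-\tfrac12\epsilon v,\ \tfrac14-\tfrac12\epsilon v\big).$$
Its average effect is
$$E\frac1{2+4\epsilon v}-\frac12=2\epsilon^2-4\epsilon^3Ev^3+O(\epsilon^4).$$
This differs between $v=e$ and $v=-e$, so its derivative in $s$ is nonzero somewhere. That derivative is the value of the rational function at the corresponding table. ∎

### A.6 Theorem 3. Minimax rate

**The matching identity.** Let $F_z$ and $F_w$ have columns $\sqrt{p_l}\,E[\tilde Z\mid L=l]$ and $\sqrt{p_l}\,E[\tilde W\mid L=l]$. By (I), $C=F_zF_w^\top$. Both factors are square and hence invertible, so $F_w^\top C^{-1}F_z=I$. This is (1).

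**Upper bound.** Before clipping, $\hat\vartheta=\operatorname{tr}(\hat C^{-1}\hat N)$, where
$$\hat N=n^{-2}\sum_{i,j}\chi(O_i^z,O_j^w)\,\tilde Z_i\tilde W_j^\top .$$
The mean of $\hat N$ is $N=F_z\Gamma F_w^\top$, with $\Gamma_{ll'}=\sqrt{p_lp_{l'}}\iint\chi\,d\Theta_l\,d\Theta_{l'}$. Hence $\operatorname{tr}(C^{-1}N)=\operatorname{tr}\Gamma=\vartheta$.

Jensen's inequality gives $\|F_z\|,\|F_w\|\le1$. Also $\|\Gamma\|_F\le1$, so $\|C^{-1}N\|\le1/\sigma$. Terms of $\hat N$ with no common index are independent, and therefore
$$E\|\hat N-N\|_F^2\le\frac{2B^4}n,\qquad E\|\hat C-C\|_F^2\le\frac{B^4}m .$$

The event $\|\hat C-C\|_F\le\sigma/2$ fails with probability at most $4B^4/(m\sigma^2)$. On this event, $\|\hat C^{-1}\|_F\le2\sqrt K/\sigma$ and
$$\hat\vartheta-\vartheta=\operatorname{tr}\Big(\hat C^{-1}\big[(\hat N-N)-(\hat C-C)C^{-1}N\big]\Big).$$
Clipping does not increase the error and bounds it by $2$. By Cauchy–Schwarz,
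$$E(\hat\vartheta-\vartheta)^2\le\frac{8KB^4}{\sigma^2}\Big(\frac2n+\frac1{m\sigma^2}\Big)+\frac{16B^4}{m\sigma^2}\le16KB^4\Big(\frac1{n\sigma^2}+\frac1{m\sigma^4}\Big).$$

For $\tau_{\rm ov}$, estimate both twin means in Corollary 1(a). Raise the estimated denominator to $2\eta$ if it is smaller, and clip the ratio to $[-1,1]$. Its error is at most the sum of the two errors divided by $2\eta$.

**Lower bound.** Let $L$ be uniform on $\{1,\dots,K\}$. Let $e(l)\in\mathbb R^{K-1}$ list an orthonormal basis of $H^\circ$, so that $\|e(l)\|^2=K-1$. Both records take values in $\{1,\dots,K\}$, and $Y$ is binary. For matrices $\Lambda_z,\Lambda_w$ and a vector $t$, set
$$P(M_z=z\mid L)=\frac{1+e(z)^\top\Lambda_ze(L)}K,\qquad P(A=a,Y=y\mid L)=\frac14+(a+y-1)\,t^\top e(L),$$
and define $M_w$ likewise with $\Lambda_w$.

The features $(1,e(M_z))$ and $(1,e(M_w))$ have identity second moments and norm $\sqrt K$, and $C=\operatorname{diag}(1,\Lambda_z\Lambda_w^\top)$. The cell probabilities of the pool and of the first cohort are
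$$\frac{1+e(z)^\top\Lambda_z\Lambda_w^\top e(w)}{K^2},\qquad\frac1K\Big(\frac14+(a+y-1)\,e(z)^\top\Lambda_zt\Big).$$
Those of the second cohort involve $\Lambda_wt$ in the same way.

With $r=t^\top e(L)$, we have $\operatorname{Cov}(A,Y\mid L)=-r^2$ and $\pi(1-\pi)=1/4-r^2$. Hence
$$\tau_{\rm ov}=-\frac{\|t\|^2}{1/4-\|t\|^2}.$$

Put $c=1/(16K)$ and $s=2\sigma/c\le c$. For $0\le\xi\le\delta\le1/2$ and $\gamma=\sqrt{1+\delta}$, take on the first two coordinates
$$\Lambda_z=\begin{pmatrix}c&0\\-s\xi&s\gamma\end{pmatrix},\qquad\Lambda_w=\begin{pmatrix}s&0\\0&c/\gamma\end{pmatrix},\qquad t=c\begin{pmatrix}1\\\gamma\end{pmatrix}.$$
On the remaining coordinates, both matrices equal $cI$ and $t$ vanishes. On the first two,
$$\Lambda_z\Lambda_w^\top=\begin{pmatrix}2\sigma&0\\-s^2\xi&2\sigma\end{pmatrix},\qquad\Lambda_zt=\begin{pmatrix}c^2\\2\sigma(1+\delta-\xi)\end{pmatrix},\qquad\Lambda_wt=\begin{pmatrix}2\sigma\\c^2\end{pmatrix}.$$

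The norms of $\Lambda_z$, $\Lambda_w$ and $t$ are at most $2c$. All probabilities are therefore bounded below by a positive constant depending on $K$, and $E[\pi(1-\pi)]\ge1/5$. Since $s^2\xi\le\sigma$ and $c^2\ge2\sigma$, the singular values of $C$ are at least $\sigma$. Every such model lies in $\mathcal P_\sigma$.

We compare the model $\delta=\xi=0$ with two alternatives. Because $\|t\|^2=c^2(2+\delta)$, each changes $\tau_{\rm ov}$ by at least $4c^2\delta$. We bound Kullback–Leibler divergences by chi-squared divergences, with a constant $c_K$ depending only on $K$.

- With $\xi=0$, only the first cohort changes. The divergence of the whole sample is at most $c_Kn\sigma^2\delta^2$.
- With $\xi=\delta$, only the pool changes. The divergence is at most $c_Km\sigma^4\delta^2$.

Le Cam's two-point bound states that, if the divergence is at most $1$, every estimator has mean squared error at least an absolute constant times the squared separation under one of the two models (Tsybakov, 2009, Theorem 2.2). Take $\delta$ to be a small multiple of $\min\{1,1/(\sigma\sqrt n)\}$ in the first case, and of $\min\{1,1/(\sigma^2\sqrt m)\}$ in the second. The larger of the two resulting bounds has the stated order. ∎
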